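\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of Hiding the Denominator in\\ Secure Embedding Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure embedding aggregation among $N$ clients, where each owner of an entity receives the exact average of its quantized embeddings and should not learn who else owns it. We determine how well an exact average can keep this secret. With fixed-point words of at most $(1-\delta)N$ nats, for any fixed $\delta>0$, one curious client can test another's ownership with worst-case advantage tending to $1$, however the quantizer is randomized. For coalitions much smaller than the set of honest owners, we find the asymptotically exact trade-off between word length and advantage. It is attained by quantizing with private random denominators. A coalition forming a fraction $\theta$ of the owners has asymptotic advantage at least $\theta$ at every word length, and this constant is optimal. Real-valued averages have vanishing advantage in all these cases.
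\end{abstract}

\section{Introduction}

In federated representation learning, clients with overlapping sets of entities improve their embeddings by averaging them, entity by entity~\cite{fede}. In ordinary secure aggregation~\cite{bonawitz} the contributors are known, so computing a sum and computing an average are the same task. Here the contributors are secret, and so is the number by which their sum is divided. A client that knows the other owners of an entity, and learns this number, can tell whether a given victim owns it too.

Tang, Zhu, Li and Sun~\cite{secea} made this entity privacy a design goal. Their SecEA protocol works over a finite field and multiplies both the sum and the count by a random mask, so that a client recovers their exact quotient. Their privacy lemma is conditioned on that quotient. They note one case in which the quotient itself is revealing, namely when no honest client owns the entity. If embeddings were uniform over the field, this would be the only case. But a field element is useful here only if it decodes to a rational average, and a rational number has a denominator. We ask whether an exact average can hide its denominator, and at what cost.

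In this paper, we answer the question for embeddings drawn independently from an arbitrary density on a bounded set. Privacy is measured by the advantage $\varepsilon$ of the best test of a victim's ownership.
\begin{itemize}
\item Against small coalitions, the optimal fixed-point word length is $(R^*(\varepsilon)+o(1))N$ nats. We give $R^*$ explicitly, and it is at least $1$ for every $\varepsilon<1$ (Theorem~\ref{thm:rate}). Any nontrivial guarantee thus needs a field of size $e^{(1-o(1))N}$.
\item Against a coalition forming a fraction $\theta$ of the owners, the infimum of the achievable advantages is exactly $\theta$ (Theorem~\ref{thm:floor}).
\item Other number formats do not avoid the linear cost. For $\varepsilon<1/4$, every encoding and every protocol require a download of $\Omega(N)$ bits for one average (Theorem~\ref{thm:entropy}).
\end{itemize}
The lower bounds concern the output alone, so no cryptographic assumption removes them. In contrast, words of $O(\log N)$ bits give vanishing advantage if the quotient is rounded before it is opened.

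Specifically, each client in our schemes quantizes on a grid with a private random denominator. The average then displays the count multiplied by the least common multiple of these denominators. We arrange that the exponent of each prime in this multiple is nearly invariant under a shift by one. For the converse, we show that every encoder needs as many powers of a typical prime as ours does. The prime number theorem turns this into a word length.

The closest earlier work is that of Kiltz, Leander and Malone-Lee~\cite{kiltz}, who showed that previous protocols for a two-party mean leak information and gave a secure one. The danger that an approximation reveals more than the quantity it approximates was formalized in~\cite{feigenbaum}. Secure division and the decoding of rationals from residues are treated in~\cite{dahl,fouque}. It is also known that the digits of a mean constrain the sample size~\cite{grim}, and that low-order bits can defeat a privacy mechanism~\cite{mironov}. Recent work masks an observable count with dummy contributions~\cite{feldman} and studies the capacity of secure summation~\cite{yi}. To our knowledge, neither the word length needed to hide the count in an exact average nor the least possible advantage has been studied. We borrow two ideas: that boxes of prime exponents are nearly invariant under multiplication (multiplicative F{\o}lner sets, see~\cite{bergelson}), and Hal\'asz's Fourier method for anti-concentration~\cite{halasz}.

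\noindent{\bf Notation.} We write $[m]=\{1,\ldots,m\}$, and $\TV$ for the total variation distance between laws. Entropy is in nats. The letter $p$ denotes a prime, $v_p$ is the $p$-adic valuation, and $\Z_{(p)}=\{y\in\Q:v_p(y)\ge0\}$. For a vector $y$, we put $[y]_B=\lfloor By\rfloor/B$, coordinate by coordinate.

\section{Problem Formulation}

Consider one entity in one training round. As in noiseless privacy~\cite{bhaskar}, the data are random: the owners' embeddings $h_1,h_2,\ldots$ are independent with a common density on $[-1,1]^d$. The density and $d$ stay fixed as $N\to\infty$.

An \emph{encoder} is a randomized map $h\mapsto X$ into a finite set $\mathcal C\subset\R^d$. It may depend on $N$, and its distortion $\sup\|X-h\|_\infty$ must be at most $1$ and tend to $0$. In particular, the largest atom of each coordinate of $X$ tends to $0$. All clients apply the same encoder with private coins. If there are $c$ owners, each receives
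\begin{equation}\label{eq:avg}
\bar X_c=S_c/c,\qquad S_c=X_1+\cdots+X_c .
\end{equation}

The encoder is \emph{fixed-point with scale $L$} if $\mathcal C\subset L^{-1}\Z^d$, and we call $\ln L$ its \emph{word length}. A field that holds this grid has $\Omega(L)$ elements. Conversely, run SecEA on the integer vectors $LX_i$ over a prime field of size $q>4LN^2$. Two distinct possible outputs $a/c$ and $a'/c'$ satisfy $0<|ac'-a'c|<q$, so the field output is equivalent to \eqref{eq:avg}. Thus one may take $\ln q=\ln L+O(\ln N)$.

\noindent{\bf Threat Model.} An honest-but-curious coalition consists of owners $1,\ldots,t$, where $1\le t\le T$. Let $V$ denote their embeddings and coins. The coalition knows that $k\ge K$ honest clients other than the victim own the entity. With $c=t+k$, its advantage in deciding whether the victim is also an owner is
\begin{equation}\label{eq:adv}
\Adv(t,k)=\TV\big((V,\bar X_c),(V,\bar X_{c+1})\big).
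\end{equation}
Let $\Adv_N$ be the maximum over all such $t,k$ with $c+1\le N$. Every correct protocol gives the coalition at least this advantage, and a protocol that reveals only the output gives no more. We assume
\[
T<\frac N2,\qquad K\le\frac N2,\qquad K\to\infty,\qquad \frac KN\to\kappa,\qquad \frac{T}{T+K}\to\theta .
\]
Unquantized averages then have advantage $o(1)$, by Lemma~\ref{lem:real}. All the leakage found below is therefore caused by exact arithmetic on discrete values.

\noindent{\bf Security Goals.} For $0<\varepsilon<1$, a sequence of encoders is \emph{$\varepsilon$-private} if $\limsup\Adv_N\le\varepsilon$. The optimal rate $R^*(\varepsilon)$ is the infimum of $\limsup(\ln L)/N$ over $\varepsilon$-private sequences of fixed-point encoders. We wish to know which $\varepsilon$ are achievable, and at what rate.

\section{Random-Denominator Encoders}

Our encoders have two parts: a \emph{quantizer with a private denominator}, and a \emph{rule for drawing the denominator}. Both are local, so the aggregation protocol is unchanged.

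\subsection{Quantization with a Private Denominator}

Let $B=N^2$. A client draws a positive integer $D=\prod_{p\le N}p^{J_p}$ independently of $h$, draws $U$ uniformly from $\{0,\ldots,D-1\}^d$, and outputs
\begin{equation}\label{eq:enc}
X=\frac{\lfloor Bh\rfloor+U/D}{B}.
\end{equation}
The distortion is at most $N^{-2}$, and the word length is $2\ln N+\sum_p(\max J_p)\ln p$.

\subsection{Drawing the Denominator}

For $0<\varepsilon<1$ and a nonempty compact set $\mathcal S\subset(0,\infty)$, define the \emph{$(\varepsilon,\mathcal S)$-ladder} by
\begin{equation}\label{eq:ladder}
u_0=1,\qquad u_{j+1}=\max_{s\in\mathcal S}\big(\max\{u_j^s-\varepsilon,0\}\big)^{1/s}.
\end{equation}
It descends as fast as possible subject to $u_j^s-u_{j+1}^s\le\varepsilon$ for all $s\in\mathcal S$. Its \emph{height} $W_\varepsilon(\mathcal S)$ is the largest $j$ with $u_j>0$, which is finite by Lemma~\ref{lem:ladder}. Both rules below use a small constant $\gamma>0$.

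\noindent{\bf Rule A (small coalitions).} Call a prime $p\le N$ \emph{regular} if $p>\gamma^2N$ and no multiple of $p$ in $[N]$ is adjacent to a multiple in $[N]$ of another prime exceeding $\gamma^2N$. Assign to each $p\le N$ the ladder $(u_{p,j})_j$, of height $W_p$, with parameters
\[
(\varepsilon_p,\mathcal S_p)=
\begin{cases}
\big(\varepsilon,\ \{i\in\Z:K\le ip\le N\}\big),&p\text{ regular},\\
\big(\gamma\ln p/\ln N,\ [1/2,\,2N/p]\big),&\text{otherwise}.
\end{cases}
\]
A client is \emph{active} with probability $\alpha=(KT)^{-1/2}$. An inactive client takes $D=1$. An active client draws independent exponents $J_p\in\{0,\ldots,W_p\}$ with
\begin{equation}\label{eq:ruleA}
\Pr(J_p\le W_p-j)=u_{p,j}^{1/(\alpha p)},\qquad 0\le j\le W_p .
\end{equation}

\noindent{\bf Rule B (large coalitions).} Put
\[
g_p=\Big\lceil\frac{\ln N}{\gamma\ln p}\Big\rceil,\qquad
a(y)=\Big\lfloor\frac{\ln(\gamma y)}\gamma\Big\rfloor,\qquad
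b=\Big\lceil\frac{\ln(N/\gamma)}\gamma\Big\rceil .
\]
A client draws a \emph{rank} $\rho=\lfloor\xi/\gamma\rfloor$, where $\xi$ is exponential with mean $1$. Given $\rho$, its exponents are independent. If $a(p)\le\rho\le b$, then $J_p$ is uniform on the $g_p$ consecutive integers starting at $(\rho-a(p))g_p$. Otherwise $J_p=0$. Whenever $\rho<\rho'\le b$, every denominator of rank $\rho$ divides every denominator of rank $\rho'$.

\subsection{Illustrative Example}

Suppose first that clients round to two decimal places. An output $0.37142857\ldots=260/(7\cdot100)$ shows that the count is a multiple of $7$. A client choosing between the counts $6$ and $7$ has its answer.

Now use Rule A with $\varepsilon=1/2$, and let the two candidate counts be $p-1$ and $p$, for a regular prime $p>N/2$. Then $\mathcal S_p=\{1\}$ and the ladder is $1,\frac12,0$. By \eqref{eq:ruleA}, the common denominator of the honest owners contains $p$ with probability close to $1/2$. The exponent of $p$ in the denominator of the average is therefore nearly uniform on $\{0,1\}$ without the victim, and on $\{1,2\}$ with the victim. This prime gives advantage about $1/2$ and costs $\ln p$ nats. Treating every prime costs at least $\sum_{p\le N}\ln p\sim N$.

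\begin{Remark}
A private denominator can also serve as a tracer. If the coalition's grid is finer than the honest grid, then $c\bar X_c$ agrees with the coalition's own sum modulo the honest grid, and this congruence tests the value of $c$. Under Rule B the coalition has the finest grid with probability about $t/c$. Theorem~\ref{thm:floor} shows that no encoder avoids this loss.
\end{Remark}

\section{Theoretical Analysis}

We first state the optimal privacy guarantees, and then their consequences for communication.

\subsection{Performance and Privacy Guarantees}

For $0<x\le1$, let $\mathcal I_x=\{i\in\Z:\ i\ge1,\ \kappa\le ix\le1\}$. This set is nonempty because $\kappa\le1/2$.

\begin{theorem}\label{thm:rate}
If $\theta=0$, then for every $0<\varepsilon<1$,
\begin{equation}\label{eq:rate}
R^*(\varepsilon)=\int_0^1W_\varepsilon(\mathcal I_x)\,dx,
\qquad
\Big\lceil\frac1\varepsilon\Big\rceil-1\le R^*(\varepsilon)\le\frac{1+1/e}{\varepsilon}.
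\end{equation}
For any $T\ge1$, every $\varepsilon$-private sequence of fixed-point encoders has $\liminf(\ln L)/N$ at least this integral. Moreover, $\limsup(\ln L)/N<1$ implies $\Adv_N\to1$.
\end{theorem}

\begin{proof}
Rule A attains the integral (Appendix~\ref{app:ach}), and the converse is in Appendix~\ref{app:rate}. The two bounds follow by integrating Lemma~\ref{lem:ladder}(i), since $\mathcal I_x\subset[1,1/x]$. The converse also holds along subsequences, which gives the last assertion.
\end{proof}

The rate depends on neither the density nor the dimension. For $\kappa=0$ it is
\[
R^*(\varepsilon)=\sum_{m\ge1}\frac{W_\varepsilon([m])}{m(m+1)} .
\]
By \eqref{eq:ladder}, $W_\varepsilon(\mathcal S)=1$ exactly when $(1-\varepsilon)^{\min\mathcal S/\max\mathcal S}\le\varepsilon$. So for $\kappa=1/2$, the best advantage is $1$ at every rate below $1$, and drops to $(\sqrt5-1)/2$ at rate $1$.

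\begin{theorem}\label{thm:floor}
Every sequence of encoders, with arbitrary finite sets $\mathcal C\subset\R^d$, satisfies $\liminf\Adv_N\ge\theta$. Conversely, $1\le R^*(\varepsilon)<\infty$ whenever $\theta<\varepsilon<1$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:floor} constructs a test with advantage arbitrarily close to $\theta$. Rule B gives a finite rate (Appendix~\ref{app:ach}), and Theorem~\ref{thm:rate} gives $R^*(\varepsilon)\ge1$.
\end{proof}

At the collusion threshold $T\sim N/2$ of~\cite{secea}, the advantage is therefore at least $1/2-o(1)$. This remains so even if half of all clients are honest owners.

\subsection{Complexity Analysis}

\noindent{\bf Cost of Exact Averaging.} Under Rules A and B, each field symbol sent by SecEA has $\Theta(N)$ bits. One might hope to do better with floating-point numbers, irregular codebooks or variable-length messages. The next result excludes a saving in order for $\varepsilon<1/4$.

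\begin{theorem}\label{thm:entropy}
Let $\varepsilon<1/4$. Every $\varepsilon$-private sequence of encoders, with arbitrary finite sets $\mathcal C\subset\R^d$, satisfies $H(S_{N-1})\ge(1-4\varepsilon)^2N/25$ for all large $N$.
\end{theorem}

The proof is in Appendix~\ref{app:entropy}. When all $N$ clients own the entity, a client's output and its own data determine the sum of the other $N-1$ inputs. So in any correct protocol, the messages it receives have at least this entropy.

\noindent{\bf Cost of Rounded Averaging.} Both the linear word length and the floor $\theta$ disappear if only an approximate quotient is opened, in the spirit of~\cite{kiltz,feigenbaum}.

\begin{proposition}\label{prop:round}
Let $X_i=[h_i]_{N^2}$, and release $[\bar X_c]_N$ in place of $\bar X_c$. Then $\Adv_N\to0$, for every $\theta$.
\end{proposition}

The proof is in Appendix~\ref{app:ach}. This function involves only integers of $O(\log N)$ bits, and the protocol of~\cite{bgw} computes it privately against $T<N/2$ clients. The word lengths needed for exact and for rounded averaging are thus exponentially far apart.

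\section{Conclusion}

We found the optimal fixed-point word length for hiding ownership in an exact average from small coalitions, and the limiting advantage of large ones. The results show that a protocol needs to do more than mask the count: with short words, it must not open the exact quotient. Our achievability results cover one round, fixed dimension and independent, identically distributed embeddings. In growing dimension, statistical attacks such as those of~\cite{dwork} must also be considered. The value of $R^*(\varepsilon)$ for $\theta>0$, the endpoint $\varepsilon=\theta$, and the sharp form of Theorem~\ref{thm:entropy} remain open.

\appendices

\section{Achievability}\label{app:ach}

We use three classical results.
\begin{itemize}
\item The prime number theorem, $\sum_{p\le y}\ln p\sim y$. By partial summation it gives
\begin{equation}\label{eq:primes}
\sum_{p\le y}\big(1+\ln(y/p)\big)=O(y/\ln y).
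\end{equation}
\item Brun's sieve bound~\cite{sieve}. For fixed positive integers $i,i'$, the equation $ip-i'p'=1$ has $O(N/\ln^2N)$ solutions in primes $p,p'\le N$.
\item Prokhorov's central limit theorem in $\R^d$ (see~\cite{bally}). Normalized sums of i.i.d.\ vectors with a density and finite second moments converge to a Gaussian in total variation.
\end{itemize}

\begin{lemma}\label{lem:ladder}
Let $\mathcal S\subset[s_0,s_1]$ with $s_0>0$, and let $W=W_\varepsilon(\mathcal S)$.
\begin{enumerate}
\item[(i)] $\lceil1/\varepsilon\rceil-1\le W\le\big(1+e^{-1}\ln(s_1/s_0)\big)/\varepsilon$.
\item[(ii)] If $s\in\mathcal S$ and $\Pr(J=j)=u_j^s-u_{j+1}^s$ for $0\le j\le W$, then $\TV(J,J+1)\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w_j(s)=u_j^s-u_{j+1}^s$ and $m_j=\max_{s\in\mathcal S}w_j(s)$. By \eqref{eq:ladder}, $m_j\le\varepsilon$, with equality if $u_{j+1}>0$. Also
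\[
\sum_jm_j\le\int_0^1\max_{s_0\le s\le s_1}su^{s-1}\,du
=\int_0^\infty\max_{s_0\le s\le s_1}se^{-sy}\,dy=1+\frac{\ln(s_1/s_0)}e .
\]
This gives the upper bound in (i). The lower bound follows from $1=\sum_{j=0}^Ww_j(s)\le(W+1)\varepsilon$.

For (ii), Cauchy's mean value theorem gives $w_j(s)/w_j(s')=(s/s')\zeta_j^{s-s'}$ for some $\zeta_j\in(u_{j+1},u_j)$. This ratio is therefore monotone in $j\in\{0,\ldots,W\}$. Hence $w_j(s)/m_j=\min_{s'}w_j(s)/w_j(s')$ is a minimum of monotone sequences, and so is unimodal. The $m_j$ equal $\varepsilon$, except that the last may be smaller. Thus $w_j(s)$ is unimodal too, and $\TV(J,J+1)=\max_jw_j(s)\le\varepsilon$.
\end{proof}

Let $H_k$ denote a sum of $k$ independent unquantized embeddings. All error terms in this appendix are uniform over the admissible $t,k$.

\begin{lemma}\label{lem:real}
Uniformly over $\|\sigma\|_\infty\le2t$, we have $\TV\big(\frac{\sigma+H_k}c,\frac{\sigma+H_{k+1}}{c+1}\big)=o(1)$.
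\end{lemma}

\begin{proof}
Let $h$ have mean $m$ and covariance $\Sigma$, which is nonsingular. By Prokhorov's theorem, the two laws are within $o(1)$ of Gaussians with covariances $k\Sigma/c^2$ and $(k+1)\Sigma/(c+1)^2$. These agree up to a factor $1+O(1/K)$. The means differ by $(\sigma-tm)/(c(c+1))=O(1/c)$, which is $O(K^{-1/2})$ standard deviations.
\end{proof}

The next lemma reduces privacy to a property of the denominators. Let $D_{\rm C}$ be the least common multiple of the coalition's denominators. Let $\Lambda$ and $\Lambda'$ be distributed as the least common multiples of $k$ and of $k+1$ independent denominators.

\begin{lemma}\label{lem:reduce}
For the encoder \eqref{eq:enc} and any coupling of $\Lambda,\Lambda'$ that is independent of $V$,
\[
\Adv(t,k)\le1-\Pr\big(c\Lambda=(c+1)\Lambda',\ D_{\rm C}\mid\Lambda,\ D_{\rm C}\mid\Lambda'\big)+o(1).
\]
\end{lemma}

\begin{proof}
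Fix denominators $D_1,\ldots,D_k$ with least common multiple $\Lambda$. We first show, uniformly in them, that
\begin{equation}\label{eq:smooth}
\TV\big(S_k,[H_k]_{B\Lambda}\big)=o(1).
\end{equation}
Modulo $\Z^d$, the vectors $U_i/D_i$ are independent and uniform on subgroups, so their sum is uniform on the subgroup these generate. Hence $BS_k=A+I+U/\Lambda$. Here $A=\sum_i\lfloor Bh_i\rfloor$, the vector $U$ is uniform on $\{0,\ldots,\Lambda-1\}^d$, the carry $I$ lies in $\{0,\ldots,k\}^d$, and $(I,U)$ is independent of $A$.

Put $\omega=\sup_{\|y\|_\infty\le1/N}\TV(h,h+y)$. This is $o(1)$, because translation is continuous in $L^1$. Replacing $h_1$ by $h_1+I/B$ turns $A$ into $A+I$, so deleting $I$ changes the law of $S_k$ by at most $\omega$. What remains has the law of $[(A+\Xi)/B]_{B\Lambda}$, where $\Xi$ is independent and uniform on $[0,1)^d$.

The density of $(\lfloor Bh_1\rfloor+\Xi)/B$ is that of $h_1$ averaged over cubes of side $1/B$, and converges to it in $L^1$. So $(A+\Xi)/B$ is within $o(1)$ of $h_1+\sum_{i\ge2}[h_i]_B$. Conditioning on $h_2,\ldots,h_k$ shows that the latter is within $\omega$ of $H_k$. This proves \eqref{eq:smooth}, and the same argument applies to $k+1$.

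Now condition on $V,\Lambda,\Lambda'$ in the stated event, and let $\sigma$ be the coalition's sum. It lies on both honest grids. By \eqref{eq:smooth}, the two outputs are within $o(1)$ of
\[
\Big[\frac{\sigma+H_k}c\Big]_{Bc\Lambda}\qquad\text{and}\qquad
\Big[\frac{\sigma+H_{k+1}}{c+1}\Big]_{B(c+1)\Lambda'} .
\]
The two rounding maps coincide, so Lemma~\ref{lem:real} finishes the proof.
\end{proof}

\noindent{\bf Privacy of Rule A.} As $\theta=0$, we have $\alpha T\to0$, $\alpha K\to\infty$ and $k/c\to1$. With probability $1-o(1)$, the coalition and the victim are inactive, and the number $r$ of active clients among the other $k$ is $(1+o(1))\alpha c$. Given such an $r$, the exponents of $\Lambda$ are independent, and \eqref{eq:ruleA} gives
\[
\Pr\big(v_p(\Lambda)=W_p-j\big)=u_{p,j}^{s}-u_{p,j+1}^{s},\qquad s=\frac r{\alpha p}.
\]
Still conditionally on $r$,
\begin{equation}\label{eq:shift}
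\TV\big(c\Lambda,(c+1)\Lambda\big)\le\sum_pv_p\big(c(c+1)\big)\,\TV\big(v_p(\Lambda),v_p(\Lambda)+1\big).
\end{equation}
If $ip\in\{c,c+1\}$, then $s=(1+o(1))i$. For irregular $p$ this lies in $\mathcal S_p$. By Lemma~\ref{lem:ladder}(ii), the irregular primes contribute at most $\gamma\ln(c(c+1))/\ln N\le2\gamma$ to \eqref{eq:shift}.

For $N>\gamma^{-4}$, the product $c(c+1)$ has at most one regular prime factor, counted with multiplicity. For that prime, $i\in\mathcal S_p$ and $W_p=O_{\gamma,\varepsilon}(1)$. Since $|u^s-u^i|\le|\ln(s/i)|$ on $[0,1]$, it contributes at most $\varepsilon+o(1)$. A maximal coupling of $c\Lambda$ and $(c+1)\Lambda'$ in Lemma~\ref{lem:reduce} now gives $\Adv_N\le\varepsilon+2\gamma+o(1)$.

\noindent{\bf Word Length of Rule A.} On $(\gamma^2,1]$, the set $\mathcal I_x$ changes at finitely many points. For regular $p$, we have $\mathcal S_p=\mathcal I_{p/N}$ unless $p/N$ is within $o(1)$ of a point $\kappa/i$ with $i\le\gamma^{-2}$. By the prime number theorem, the regular primes cost at most $N\int_0^1W_\varepsilon(\mathcal I_x)\,dx+o(N)$.

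By Lemma~\ref{lem:ladder}(i), an irregular prime costs $W_p\ln p\le\gamma^{-1}(1+\ln(4N/p))\ln N$. By \eqref{eq:primes}, those up to $\gamma^2N$ cost $O(\gamma\ln(2/\gamma))N$ together. Each larger one solves $ip-i'p'=\pm1$ with $i,i'\le\gamma^{-2}$. There are $O_\gamma(N/\ln^2N)$ of these, and they cost $o(N)$. Letting $\gamma$ tend to $0$ slowly enough with $N$ proves achievability in Theorem~\ref{thm:rate}.

\noindent{\bf Rule B.} We have $g_p\ln p\le2\gamma^{-1}\ln N$ and $b-a(p)+1=O_\gamma(1+\ln(N/p))$. By \eqref{eq:primes}, the word length is $O_\gamma(N)$.

Draw ranks for all $c+1$ clients, including the victim. The top rank exceeds $b$ with probability at most $Ne^{-\gamma b}\le\gamma$. It is below $a(c+1)$ with probability at most $e^{-1/\gamma}\le\gamma$. It is tied with probability at most $\gamma$, since the gap between the two largest $\xi$'s is exponential with mean $1$. So with probability at least $(1-3\gamma)k/(c+1)$, it lies in $[a(c+1),b]$ and is held by just one client, who is among the $k$ known honest owners.

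Use the same honest ranks for $\Lambda$ and $\Lambda'$. Given these ranks, couple $c\Lambda$ and $(c+1)\Lambda'$ maximally. On the event just described, both $\Lambda$ and $\Lambda'$ are distributed as a single denominator of the top rank, and $D_{\rm C}$ divides both. Their exponents at the primes $p\le c+1$ are independent and uniform on $g_p$ consecutive values. The coupling therefore fails with probability at most $\sum_pv_p(c(c+1))/g_p\le2\gamma$. Lemma~\ref{lem:reduce} gives $\Adv_N\le\theta+5\gamma+o(1)$, which proves achievability in Theorem~\ref{thm:floor}.

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Condition on $V$, and let $\sigma$ be the coalition's sum. Then $\bar X_c$ and $(\sigma+H_k)/c$ differ by at most $N^{-2}$ in each coordinate. Each coordinate of the latter is within $o(1)$ in total variation of a Gaussian with standard deviation $\Omega(\sqrt K/N)$. It therefore lies within $N^{-2}$ of $N^{-1}\Z$ with probability $o(1)$. Outside this event the two vectors have the same rounding. The same holds for $c+1$, and Lemma~\ref{lem:real} applies.
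\end{proof}

\section{Converse for Theorem~\ref{thm:rate}}\label{app:rate}

From here on, $x,x',x_1,x_2,\ldots$ are i.i.d.\ integer random variables, and $s_n=x_1+\cdots+x_n$. We begin with a standard estimate.

\begin{lemma}\label{lem:anti}
If every class modulo $p^j$ has probability at most $1-\beta$ under $x$, where $\beta>0$, then every class has probability at most $1/p+(n\beta)^{-1/2}$ under $s_n$.
\end{lemma}

\begin{proof}
Put $q=p^j$ and $\phi(\chi)=\E\exp(2\pi\sqrt{-1}\,\chi x/q)$. Each class has probability at most $q^{-1}\sum_{\chi\bmod q}|\phi(\chi)|^n$. The difference $x-x'$ is nonzero modulo $q$ with probability at least $\beta$. Let $w$ be this difference conditioned on that event, and let $\|y\|$ be the distance from $y$ to $\Z$. From $1-\cos2\pi y\ge8\|y\|^2$ we get $|\phi(\chi)|^2\le1-8\beta\,\E\|\chi w/q\|^2$. Jensen's inequality then gives
\[
|\phi(\chi)|^n\le\E\exp\big(-4n\beta\|\chi w/q\|^2\big).
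\]
For fixed $w$ and uniform $\chi$, the point $\chi w/q$ is uniform on a subgroup of $\R/\Z$ of order at least $p$. So the average over $\chi$ is at most $1/p+\int_\R e^{-4n\beta y^2}dy\le1/p+(n\beta)^{-1/2}$.
\end{proof}

For a discrete variable $Z$, let $Q_\ell(Z)=\max_{|A|\le\ell}\Pr(Z\in A)$. This is invariant under injections, is $1$-Lipschitz in total variation, and does not increase when an independent variable is added. For a sequence $Z=(Z_N)$, define its \emph{atomic mass} by
\[
\at(Z)=\lim_{\ell\to\infty}\lim_{N\to\infty}Q_\ell(Z_N).
\]
We use only countably many sequences, so all inner limits exist after passing to a subsequence.

\begin{lemma}\label{lem:mult}
If $Z_N,Z'_N$ are independent elements of a finite abelian group $G_N$, then $\at(Z+Z')=\at(Z)\,\at(Z')$.
\end{lemma}

\begin{proof}
Taking sumsets gives $Q_{\ell^2}(Z+Z')\ge Q_\ell(Z)Q_\ell(Z')$. In the other direction, every value of $Z$ outside its $m$ most likely ones has probability at most $1/m$, and likewise for $Z'$. Conditioning on the other summand gives $Q_\ell(Z+Z')\le Q_m(Z)Q_m(Z')+2\ell/m$. Let $N$, then $m$, then $\ell$ tend to infinity.
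\end{proof}

Take an $\varepsilon$-private sequence of fixed-point encoders, and let $x_i$ be the first coordinate of $LX_i$. Then $|x|\le2L$ and $\Pr(x=x')\to0$. Setting $t=1$ in \eqref{eq:adv} gives, uniformly for $K<c<N$,
\begin{equation}\label{eq:marginal}
\TV\Big(\frac{s_c}c,\frac{s_{c+1}}{c+1}\Big)\le\varepsilon+o(1).
\end{equation}
Fix a compact interval $I\subset(0,1)$ containing no point $1/i$ or $\kappa/i$. The set $\mathcal I_y$ is the same for all $y\in I$. Call it $\mathcal I$, and put $W=W_\varepsilon(\mathcal I)$. We claim that
\begin{equation}\label{eq:claim}
\min_{p:\ p/N\in I}\Pr\big(p^W\mid x-x'\big)\to1 .
\end{equation}

Suppose not. Along a subsequence there are then primes $p=p_N\in NI$ and a constant $\beta>0$ such that every class modulo $p^W$ has probability at most $1-\beta$. Put $z_j=\at(s_p\bmod p^j)$. Then $z_0=1$, and $z_W=0$ by Lemma~\ref{lem:anti}. By Lemma~\ref{lem:mult}, $\at(s_{ip}\bmod p^j)=z_j^i$.

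Let $i\in\mathcal I$. For large $N$, inequality \eqref{eq:marginal} applies to $c=ip-1$, and we have $v_p(c)=0$ and $v_p(c+1)=1$. Hence
\begin{align*}
Q_\ell(s_{ip}\bmod p^j)&\le Q_\ell(s_c\bmod p^j)
=Q_\ell\Big(\frac{s_c}c\bmod p^j\Z_{(p)}\Big)\\
&\le Q_\ell\Big(\frac{s_{ip}}{ip}\bmod p^j\Z_{(p)}\Big)+\varepsilon+o(1)
=Q_\ell(s_{ip}\bmod p^{j+1})+\varepsilon+o(1).
\end{align*}
It follows that $z_j^i-z_{j+1}^i\le\varepsilon$ for all $j$ and all $i\in\mathcal I$. The map in \eqref{eq:ladder} is nondecreasing, so by induction $z_j\ge u_j$, where $(u_j)$ is the $(\varepsilon,\mathcal I)$-ladder. Thus $z_W\ge u_W>0$. This contradiction proves \eqref{eq:claim}.

Finally, unique factorization gives
\begin{equation}\label{eq:factor}
\ln(4L)\ge\sum_p\E\big[v_p(x-x');\ x\ne x'\big]\ln p .
\end{equation}
By \eqref{eq:claim} and the prime number theorem, the primes in $NI$ contribute at least $(W|I|-o(1))N$. Summing over finitely many disjoint intervals $I$, and letting them exhaust $(0,1)$ up to a null set, gives $\liminf(\ln L)/N\ge\int_0^1W_\varepsilon(\mathcal I_y)\,dy$. \hfill$\square$

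\begin{Remark}
With short words, almost every count is exposed. Suppose $\ln L=N^{o(1)}$. Call $p$ exceptional if $p\le\ln N$ or some class modulo $p$ has probability above $3/4$. By \eqref{eq:factor}, there are $N^{o(1)}$ exceptional primes, so by Mertens' estimate their sum of $\ln p/(p-1)$ is $o(\ln N)$. Since $v_p(N!)\le N/(p-1)$, only $o(N)$ integers in $[N]$ are products of exceptional primes. For any other count $c+1\ge\sqrt N$, take a non-exceptional $p\mid c+1$ and test whether it divides the denominator of the scaled output. By Lemma~\ref{lem:anti}, this test has advantage $1-o(1)$.
\end{Remark}

\section{Converse for Theorem~\ref{thm:floor}}\label{app:floor}

Assume $\theta>0$. Choose a $\Q$-linear map from the $\Q$-span of $\mathcal C$ to $\Q$ that is injective and integer-valued on $\mathcal C$. It commutes with averaging, so the coalition may work with the images $x_i$ of the $X_i$. Their law $\mu$ has finite support, and its largest atom is $o(1)$.

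Put $n=K+T$. Choose a prime $p\in[n^{1/5},2n^{1/5}]$, write $v=v_p$, and let $t=T-p^2$. Let $\mathcal M$ consist of the integers $m$ with $n-p^2<mp\le n$ and $p\nmid m$. There are $p-1$ of them, and they are distinct modulo $p$. For each $m\in\mathcal M$, the count $c=mp-1$ is admissible and $t/c\to\theta$. We fix a small $\delta>0$ and choose $m$ at the end.

\noindent{\bf The Test.} The classes $a+p^j\Z$ of mass above $1/2$ form a finite chain. After translating $x$ by an integer, we may assume that they all contain $0$. Let
\[
b_j=n\Big(1-\max_a\mu(a+p^j\Z)\Big),\qquad J=\max\{j\ge0:b_j\le\delta^{-2}\}.
\]
For large $n$, the index $J$ is finite. Whenever $b_j<n/2$, we have $b_j=n\Pr(p^j\nmid x)$.

Call a class $a+p^j\Z$ with $0\le j\le J$ \emph{popular} if its mass is at least $\delta/n$. Let $\dep(a)$ be the largest $j$ for which $a+p^j\Z$ is popular. The inclusion-minimal popular classes are disjoint. One of them is $p^J\Z$, whose complement has mass at most $\delta^{-2}/n$, so there are at most $1+\delta^{-3}$ of them. Let $\Gamma$ contain one representative of each, with $0$ representing $p^J\Z$. Every integer $a$ is congruent modulo $p^{\dep(a)}$ to an element of $\Gamma$, which can be taken to be $0$ if $p^J\mid a$.

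Let $E$ be the set of nonzero sums of at most $\delta^{-3}$ elements of $\Gamma$, with repetition allowed. Its size is bounded in terms of $\delta$, and it does not depend on $m$. The coalition multiplies the observed average by $c$ to obtain $Z$. It declares the victim \emph{absent} if
\[
\text{(a)}\quad v(Z)\ge\min_{i\le t}\dep(x_i),\qquad\text{or}\qquad
\text{(b)}\quad v(Z-y)>v(y)\ \text{ for some }y\in E .
\]

\noindent{\bf Victim Absent.} Here $Z=s_c$. Put $j^*=\min_{i\le c}\dep(x_i)$ and $F=\{v(s_c)\ge j^*\}$. The event $F$ is symmetric in $x_1,\ldots,x_c$. By exchangeability, given $F$ some coalition member attains $j^*$ with probability at least $t/c$, and then (a) holds.

By Markov's inequality, except with probability $\delta$, at most $\delta^{-3}$ of the $x_i$ are not divisible by $p^J$. In that case $s_c\equiv y\pmod{p^{j^*}}$ for some $y\in E\cup\{0\}$. If also $F$ fails, then $y\ne0$ and $v(y)=v(s_c)<j^*\le v(s_c-y)$, so (b) holds. The test thus declares absence with probability at least
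\begin{equation}\label{eq:absent}
\frac tc\Pr(F)+1-\Pr(F)-\delta\ge\frac tc-\delta .
\end{equation}

\noindent{\bf Victim Present.} Here $Z=(mp-1)s_{mp}/(mp)$, so $v(Z)=v(s_{mp})-1$. Condition (a) requires $p^{\dep(x_i)+1}\mid s_{mp}$ for some $i\le t$.

If this happens with $\dep(x_i)=J$, then $p^{J+1}\mid s_{mp}$. Since $b_{J+1}>\delta^{-2}$ and $mp\ge n/2$, Lemma~\ref{lem:anti} bounds the probability of that event by $1/p+2\delta$.

If it happens with $\dep(x_i)<J$, then $x_i$ lies in a class of mass below $\delta/n$ that contains $x_i-s_{mp}$. This point is independent of $x_i$, and the classes containing it are nested. So the probability is at most $\delta/n$ for each $i$. Altogether, (a) has probability at most $3\delta+o(1)$.

For (b), fix $y\in E$ and put $j=v(y)+2$. The condition $v(Z-y)>v(y)$ is equivalent to
\begin{equation}\label{eq:lead}
s_{mp}\equiv-mpy\pmod{p^j}.
\end{equation}
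If $b_j>\sqrt n$, then \eqref{eq:lead} has probability at most $1/p+2n^{-1/4}$, by Lemma~\ref{lem:anti}. If $b_j\le\sqrt n$, then all the partial sums $s_{mp}$ with $m\in\mathcal M$ are congruent modulo $p^j$, except with probability $p^2/\sqrt n$. The right sides of \eqref{eq:lead} are distinct for distinct $m$. So in this case the probability of \eqref{eq:lead}, averaged over $m$, is at most $1/(p-1)+p^2/\sqrt n$.

In both cases the average is $o(1)$. As $|E|$ is bounded, some $m\in\mathcal M$ makes the probability of (b) $o(1)$. Comparing with \eqref{eq:absent} for this $m$ gives $\Adv_N\ge\theta-4\delta-o(1)$. Since $\delta$ is arbitrary, the proof is complete. \hfill$\square$

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

Pass to integers $x_i$ by a linear map as in Appendix~\ref{app:floor}, so that \eqref{eq:marginal} holds. Put $\lambda=(1-4\varepsilon)^2/25$, and suppose that $H(s_{N-1})\le\lambda N$ along a subsequence. For $y\in\Q$, define $\Delta_c(y)=\TV(s_c,s_c+y)$, which is nonincreasing in $c$.

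We first find one shift with small $\Delta_c$. Let $c_0=\lceil N/2\rceil+1$. By independence,
\[
(c_0+1)\,I(x_1;s_{c_0+1})\le H(s_{c_0+1})\le H(s_{N-1})\le\lambda N .
\]
So this mutual information is at most $2\lambda$. Pinsker's inequality and the triangle inequality give $\E\,\Delta_{c_0}(x-x')\le2\sqrt\lambda$. As $\Pr(x=x')\to0$, some $w\ne0$ has $\Delta_{c_0}(w)\le3\sqrt\lambda$. Divide all the $x_i$ by $w$, so that they are rational and $\Delta_{c_0}(1)\le3\sqrt\lambda$.

Privacy turns this shift into many. Translating both averages in \eqref{eq:marginal} by $y/c$ gives
\[
\Delta_{c+1}\Big(\frac{c+1}c\,y\Big)\le\Delta_c(y)+2\varepsilon+o(1).
\]
Let $\mathcal P$ be the set of primes in $(3N/4,N-2]$. Apply the inequality at an integer $a\in[c_0,3N/4]$, and then at $p\in\mathcal P$. This gives
\begin{equation}\label{eq:periods}
\Delta_{N-1}(y_{a,p})\le3\sqrt\lambda+4\varepsilon+o(1),\qquad y_{a,p}=\frac{(a+1)(p+1)}{ap}.
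\end{equation}

Let $\psi_p$ be the class of $s_{N-1}$ in $\Q/\Z_{(p)}$, and let $\psi_{-p}=(\psi_{p'})_{p'\in\mathcal P\setminus\{p\}}$. Adding $y_{a,p}$ leaves $\psi_{-p}$ unchanged. The $N/4-O(1)$ values of $a$ shift $\psi_p$ by distinct amounts, because $v_p(y_{a,p}-y_{a',p})=-1$ for $a\ne a'$.

Given $\psi_{-p}$, call a value of $\psi_p$ heavy if its conditional probability is at least $N^{-1/2}$. There are at most $\sqrt N$ heavy values. So for uniformly random $a$, the shifted value $\psi_p+y_{a,p}$ is heavy with probability $o(1)$. By \eqref{eq:periods}, $\psi_p$ itself is heavy with probability at most $3\sqrt\lambda+4\varepsilon+o(1)$. Therefore
\[
H(\psi_p\mid\psi_{-p})\ge\big(1-4\varepsilon-3\sqrt\lambda-o(1)\big)\frac{\ln N}2=\Big(\frac{1-4\varepsilon}5-o(1)\Big)\ln N .
\]
Since $|\mathcal P|\sim N/(4\ln N)$, the chain rule gives
\[
H(s_{N-1})\ge\sum_{p\in\mathcal P}H(\psi_p\mid\psi_{-p})\ge\Big(\frac{1-4\varepsilon}{20}-o(1)\Big)N .
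\]
This exceeds $\lambda N$ for large $N$, a contradiction. Hence $H(S_{N-1})\ge H(s_{N-1})>\lambda N$ for all large $N$. \hfill$\square$

\end{document}
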